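# Minimax Accuracy of the Linear Functional Strategy for Regularized Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear functional strategy estimates a functional of an unknown ranking function by its value at a regularized ranker. We determine the minimax accuracy for this task under general source conditions and show that every regularization scheme of sufficient qualification attains it. No operator monotonicity, eigenvalue decay or regularity of the input distribution is assumed. For Hölder conditions of orders $r$ on the target and $s$ on the functional, the known bound $m^{-(r+s)/(2r+2)}\log(1/\delta)$ improves to $(m^{-1}\log(8/\delta))^{\min\{(r+s)/(2r+1),\,1/2\}}$, which is sharp in both the sample size $m$ and the confidence parameter $\delta$. For a class of source conditions containing all Hölder ones, spectral cut-off is also optimal for each individual functional. Finally, adaptation to the smoothness of the target costs only a constant factor, while adaptation to both smoothness orders replaces $m$ by $m/\log\log m$, and this loss is unavoidable.

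*Keywords:* Regularization, Ranking, Linear functional strategy, Minimax rate, Adaptation

## 1. Introduction

A ranking algorithm receives $m$ labeled examples and returns a function whose values order new inputs. Often only a few linear functionals of the ideal ranking function $f$ are needed. Examples are the difference between the scores of two inputs, and the inner products that determine the best linear combination of given rankers. The linear functional strategy (LFS), which goes back to [1], estimates such a value $\langle l,f\rangle$ by $\langle l,f_{\mathbf z}^\alpha\rangle$, where $f_{\mathbf z}^\alpha$ is a regularized approximation of $f$.

Kriukova, Panasiuk, Pereverzyev and Tkachenko [2] brought LFS to ranking. They impose source conditions with index functions $\varphi$ on $f$ and $\psi$ on $l$. The function $\psi$ must be operator monotone, and $\varphi$ must be operator monotone up to a Lipschitz factor. Their Theorem 7 gives, for large $m$ and with confidence $1-\delta$,

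$$
|\langle l,f-f_{\mathbf z}^{\alpha}\rangle|=O\big(\varphi(\alpha)\psi(\alpha)\log\tfrac1\delta\big),\qquad \alpha\varphi(\alpha)=m^{-1/2}. \tag{1}
$$

Faster rates are available for equations with a known operator and Gaussian white noise [3, 4, 5]. In learning the operator is unknown, and such rates have been obtained under additional structure. Tuo and Zou [6] reach them for kernel ridge regression with Sobolev kernels, regular designs and, in our notation, $r,s\le1/2$. Mou, Ding, Wainwright and Bartlett [7] find the optimal risk for each functional over a ball of the hypothesis space, which is the case $\varphi\equiv1$, under regularity conditions on the kernel. For density ratios, pointwise bounds for general schemes are derived in [8] from a source condition on all kernel sections. In functional linear regression, [9] treats spectral cut-off under eigenvalue spacing conditions, and [10] gives estimators that are adaptive up to a logarithm. Operator monotonicity was removed in [11], but for errors in norm and under a restriction involving the effective dimension.

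We show that for bounded kernels and labels no additional structure is needed. Theorem 6 replaces (1) by a rate of white noise type, for any $\varphi,\psi$ whose product is covered by the qualification. Theorem 7 shows that no estimator does better. Theorem 8 extends optimality for individual functionals from balls to source sets. Theorems 10 and 11 determine the cost of not knowing the index functions.

The proof of (1) controls the difference of the true and empirical operators in operator norm. We only apply this difference to fixed vectors, and estimate how much of a vector passes between separated parts of the two spectra. The underlying series is the one behind the Davis–Kahan theorem and the Sylvester equation [12, 13]. A related treatment of discontinuous filters, for the prediction risk in linear regression, appears in [14]. Our a posteriori rule is a variant of Lepskii's method [15] in its confidence interval form [16, 17]. That adaptation can be free when the error is measured in probability was observed for Gaussian models by Cai and Low [18]. Our addition is a choice of thresholds that serves all $\varphi$ at once when the operator is unknown.

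Section 2 fixes the setting, Section 3 contains the results and their proofs, and Section 4 works out examples.

## 2. Problem Setting

Let $X\subset\mathbb R^d$ be compact, and let $K$ be a continuous kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Its inner product and norm are written without subscripts, and $K_x=K(x,\cdot)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. After rescaling the kernel and the bounded labels, we may assume $K(x,x)\le1$ and $|y|\le1$.

Put $\mu=\mathbb EK_x$ and $\bar K=m^{-1}\sum_iK_{x_i}$. The operators of least squares ranking, denoted in [2] by $L_K$ and $m^{-2}S_{\mathbf x}^*\mathbb DS_{\mathbf x}$, are

$$
L=\mathbb E\,(K_x-\mu)\otimes(K_x-\mu),\qquad L_{\mathbf x}=\frac1m\sum_{i=1}^m(K_{x_i}-\bar K)\otimes(K_{x_i}-\bar K).
$$

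Their spectra lie in $[0,1]$, and $\|L^{1/2}h\|^2$ is the variance of $h(x)$.

### 2.1. Regularization families

**Definition 1.** A family $\{g_\alpha\}_{0<\alpha\le1}$, with residuals $r_\alpha(t)=1-tg_\alpha(t)$, is a *regularization of qualification* $p>0$ if for some $\gamma$

$$
|g_\alpha(t)|\le\frac{\gamma}{t+\alpha},\qquad |r_\alpha(t)|\le\gamma\Big(\frac{\alpha}{t+\alpha}\Big)^p,\qquad 0\le t\le1 .
$$

Up to constants these are Definitions 1 and 2 of [2]. Lavrentiev regularization has qualification 1. Spectral cut-off, $g_\alpha(t)=t^{-1}\mathbf 1_{\{t\ge\alpha\}}$, has every qualification. As in [2], the regularized ranker is

$$
f_{\mathbf z}^\alpha=g_\alpha(L_{\mathbf x})\,\frac1m\sum_{i=1}^my_i(K_{x_i}-\bar K).
$$

### 2.2. Source conditions

**Definition 2.** An *index function* is a non-decreasing $\varphi:[0,\infty)\to[0,1]$ that is positive and continuous on $(0,\infty)$ and normalized by $\varphi(t)=1$ for $t\ge1$. It is *covered* by $p$ if $\varphi(at)\le a^p\varphi(t)$ for all $a\ge1$, $t>0$.

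We allow $\varphi\equiv1$. The minimizers of the ranking risk are the functions $f_\rho+\text{const}$. Accordingly, let $\mathcal P(\varphi,R)$ be the set of pairs $(\rho,f)$ such that

$$
f=\varphi(L)u,\quad \|u\|\le R,\qquad f_\rho-f\ \text{ is constant }\rho_X\text{-almost everywhere}.
$$

The assumption of [2] is the case $f=f_\rho$.

### 2.3. Two measures of accuracy

For $0<\beta\le1$ let $\alpha_\beta\in[\beta,1]$ solve $\alpha\varphi^2(\alpha)=\beta$. Given a second index function $\psi$, put

$$
\Psi(\alpha)=\sup_{t\ge\alpha}\frac{\psi(t)}{\sqrt t},\qquad \varepsilon(\beta)=\sqrt\beta\,\Psi(\alpha_\beta). \tag{2}
$$

Then $\varepsilon(\beta)\ge\varphi(\alpha_\beta)\psi(\alpha_\beta)$, with equality if $\psi$ is covered by $1/2$. The function $\Psi$ is non-increasing and $\Psi(1)=1$. The function $\sqrt t\,\Psi(t)=\sup_{s>0}\psi(s)\min\{1,\sqrt{t/s}\}$ is non-decreasing and majorizes $\psi$. Hence $\Psi$ is continuous, and

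$$
\psi(t)\le\sqrt{t+\alpha}\,\Psi(t+\alpha)\le\sqrt{t+\alpha}\,\Psi(\alpha). \tag{3}
$$

The quantity $\varepsilon$ describes the worst functional in a source set. For a single $l\in\mathcal H_K$ we use a version of the modulus of continuity of [3]:

$$
\omega_\beta(l)=\|W(L)l\|,\qquad W(t)=\min\{\varphi(t),\sqrt{\beta/t}\}.
$$

Note that $W(t)=\varphi(t)$ for $t\le\alpha_\beta$, and $W(t)=\sqrt{\beta/t}$ for $t\ge\alpha_\beta$.

## 3. Optimal accuracy of LFS for general regularization schemes

### 3.1. Preliminaries

In this subsection $q\ge2$ and $\beta=q/m\le1$. For a random scalar or vector $Z$ we write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Throughout the paper $C$ denotes constants that depend at most on $\gamma$ and $p$.

**Proposition 1** ([19], Theorem 4.1). *Let $\zeta_1,\dots,\zeta_m$ be independent centered random elements of a separable Hilbert space, with $\|\zeta_i\|\le a$ and $\mathbb E\|\zeta_i\|^2\le\sigma^2$. Then $\|m^{-1}\sum_i\zeta_i\|_q\le C(\sigma\sqrt\beta+a\beta)$.*

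**Proposition 2.** *Let $\Delta=L_{\mathbf x}-L$. For every fixed $h\in\mathcal H_K$,*

$$
\|\Delta h\|_q\le C\sqrt\beta\,\|(L+\beta)^{1/2}h\| .
$$

*If $q=2$, then $(L+\beta)^{1/2}$ may be replaced by $L^{1/2}$.*

*Proof.* Let $\xi_i=K_{x_i}-\mu$ and $\bar\xi=\bar K-\mu$. These vectors have norm at most 2, and

$$
\Delta h=\frac1m\sum_i\big(\langle\xi_i,h\rangle\xi_i-Lh\big)-\langle\bar\xi,h\rangle\bar\xi .
$$

The summands are centered, are bounded by $5\|h\|$, and have second moment at most $4\|L^{1/2}h\|^2$. The last term has norm at most $2|\langle\bar\xi,h\rangle|$. Here $\langle\bar\xi,h\rangle$ is an average of centered variables bounded by $2\|h\|$, each with variance $\|L^{1/2}h\|^2$. Apply Proposition 1 to both averages. For $q=2$, compute their second moments instead. □

Let $F$ and $F_{\mathbf x}$ be the spectral measures of $L$ and $L_{\mathbf x}$.

**Proposition 3.** *Let $t>0$ and let $h$ be fixed. Suppose that either*

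(a) *$h=F[2t,\infty)h$ and $P=F_{\mathbf x}[0,t]$, or*

(b) *$h=F[0,t]h$ and $P=F_{\mathbf x}[2t,\infty)$.*

*Then*

$$
\|Ph\|_q\le C\sqrt\beta\,\|(L+\beta)^{1/2}(L+t)^{-1}h\| .
$$

*If $q=2$, then $(L+\beta)^{1/2}$ may be replaced by $L^{1/2}$.*

*Proof.* In case (a), put $h_n=L^{-n}h$, with the inverse taken on the range of $F[2t,\infty)$. Since $h_n=L_{\mathbf x}h_{n+1}-\Delta h_{n+1}$, we have $\|Ph_n\|\le t\|Ph_{n+1}\|+\|\Delta h_{n+1}\|$. Also $t^n\|h_n\|\le2^{-n}\|h\|\to0$, so

$$
\|Ph\|\le\sum_{n\ge0}t^n\|\Delta h_{n+1}\| .
$$

Apply Proposition 2 to each term, and use $t^n\lambda^{-n-1}\le2^{1-n}(\lambda+t)^{-1}$ for $\lambda\ge2t$.

In case (b), put $h_n=L^nh$. Then $2t\|Ph_n\|\le\|PL_{\mathbf x}h_n\|\le\|Ph_{n+1}\|+\|\Delta h_n\|$ and $(2t)^{-n}\|h_n\|\to0$. Hence

$$
\|Ph\|\le\sum_{n\ge0}(2t)^{-n-1}\|\Delta h_n\| .
$$

Apply Proposition 2, and use $(2t)^{-n-1}\lambda^n\le2^{-n}(\lambda+t)^{-1}$ for $\lambda\le t$. □

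We now cut both spectra into dyadic blocks. Given $b\ge\beta$, put $t_k=2^kb$, $I_{-1}=\emptyset$, $I_0=[0,b)$, and $I_k=[t_{k-1},t_k)$ for $k\ge1$. For $k\ge0$ define

$$
P_k=F_{\mathbf x}(I_k),\qquad Q_k=F(I_{k-1}\cup I_k\cup I_{k+1}),\qquad \eta_k(h)=\|P_k(h-Q_kh)\| .
$$

On $I_k$ we have $t_k/2\le\lambda+b\le2t_k$, and on $I_{k-1}\cup I_k\cup I_{k+1}$ we have $t_k/4\le\lambda+b\le4t_k$. Moreover,

$$
\|P_kh\|\le\|Q_kh\|+\eta_k(h),\qquad \sum_k\|Q_kh\|^2\le3\|h\|^2. \tag{4}
$$

The vector $h-Q_kh$ is the sum of $F[2t_k,\infty)h$ and, when $k\ge2$, of $F[0,t_k/4)h$. Proposition 3(a) with $t=t_k$ and Proposition 3(b) with $t=t_k/4$ therefore give

$$
\|\eta_k(h)\|_q\le C\sqrt\beta\,\|(L+b)^{1/2}(L+t_k)^{-1}h\|\le C\sqrt\beta\,\|(L+t_k)^{-1/2}h\| . \tag{5}
$$

**Proposition 4.** *Let $b\ge\beta$, and let $w:(0,\infty)\to(0,\infty)$ satisfy $w^2(s)/w^2(t)\le\max\{s/t,t/s\}$ for all $s,t$. Then for every fixed $h$,*

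$$
\|w(L_{\mathbf x}+b)h\|_q\le C\|w(L+b)h\| .
$$

*Proof.* By (4) and the bounds on $\lambda+b$,

$$
\|w(L_{\mathbf x}+b)h\|^2\le2\sum_kw^2(t_k)\|P_kh\|^2\le48\|w(L+b)h\|^2+4\sum_kw^2(t_k)\eta_k^2(h).
$$

By (5) and Minkowski's inequality, the $L^{q/2}$ norm of the last sum is at most

$$
C\beta\sum_kw^2(t_k)\|(L+b)^{1/2}(L+t_k)^{-1}h\|^2 .
$$

For $\lambda\ge0$ and $s=\lambda+b$ we have $\lambda+t_k\ge\max\{s,t_k\}$. Hence

$$
\frac{w^2(t_k)\,s}{(\lambda+t_k)^2}\le w^2(s)\,\frac{\max\{s,t_k\}^2}{st_k}\cdot\frac{s}{\max\{s,t_k\}^2}=\frac{w^2(s)}{t_k}.
$$

The claim follows because $\sum_k\beta/t_k\le2$. □

Fix $l\in\mathcal H_K$, and $f\in\mathcal H_K$ such that $f_\rho-f$ is constant. This constant cancels in $f_{\mathbf z}^\alpha$, so

$$
\langle l,f_{\mathbf z}^\alpha-f\rangle=N_\alpha-\langle l,r_\alpha(L_{\mathbf x})f\rangle,\qquad
N_\alpha=\frac1m\sum_i\big(y_i-f_\rho(x_i)\big)\langle K_{x_i}-\bar K,g_\alpha(L_{\mathbf x})l\rangle . \tag{6}
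$$

Put $\sigma_\alpha=\|L_{\mathbf x}^{1/2}g_\alpha(L_{\mathbf x})l\|$, which can be computed from the inputs $\mathbf x=(x_i)$. Given $\mathbf x$, the variables $y_i-f_\rho(x_i)$ are independent and centered, and each lies in an interval of length 2. Hoeffding's inequality and integration of the tail give

$$
\mathbb P(|N_\alpha|>T\mid\mathbf x)\le2e^{-mT^2/(2\sigma_\alpha^2)},\qquad \|N_\alpha\|_q\le C\sqrt\beta\,\|\sigma_\alpha\|_q . \tag{7}
$$

If $\sigma_\alpha=0$, then $N_\alpha=0$.

**Proposition 5.** *Let $\beta\le\alpha\le1$. Form the blocks with $b=\alpha$, and put $B_\alpha=2^p\gamma\sum_k2^{-kp}\|P_kl\|\|P_kf\|$. Then $|\langle l,r_a(L_{\mathbf x})f\rangle|\le B_\alpha$ for all $0<a\le\alpha$. Moreover,*

$$
\|B_\alpha\|_q\le C\sum_k2^{-kp}\|Q_kl\|\|Q_kf\|+C\sqrt\beta\,\|f\|\,\|(L+\alpha)^{-1/2}l\|,
$$

$$
\|\sigma_\alpha\|_q\le C\|(L+\alpha)^{-1/2}l\| .
$$

*Proof.* For $t\in I_k$ and $a\le\alpha$ we have $a/(t+a)\le\alpha/(t+\alpha)\le2^{1-k}$. This proves the first claim. By (4),

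$$
\|P_kl\|\|P_kf\|\le\|Q_kl\|\|Q_kf\|+\|Q_kl\|\,\eta_k(f)+\eta_k(l)\|f\| .
$$

We have $\|Q_kl\|\le2\sqrt{t_k}\,\|(L+\alpha)^{-1/2}l\|$, while (5) gives

$$
\|\eta_k(f)\|_q\le C\sqrt{\beta/t_k}\,\|f\|,\qquad \|\eta_k(l)\|_q\le C\sqrt\beta\,\|(L+\alpha)^{-1/2}l\| .
$$

Summing with the weights $2^{-kp}$ proves the bound on $B_\alpha$. Finally, $\sigma_\alpha\le\gamma\|(L_{\mathbf x}+\alpha)^{-1/2}l\|$, and Proposition 4 applies with $w(t)=t^{-1/2}$. □

### 3.2. The minimax rate

**Theorem 6.** *Let $(\rho,f)\in\mathcal P(\varphi,R)$ and $l=\psi(L)v$, and let the qualification $p$ cover $\varphi\psi$. Let $0<\delta<1$ and $\beta=m^{-1}\log(8/\delta)\le1$. Then for each $\alpha\in[\beta,1]$, with confidence $1-\delta$,*

$$
|\langle l,f-f_{\mathbf z}^\alpha\rangle|\le C\|v\|\Big(R\,\varphi(\alpha)\psi(\alpha)+(1+R)\sqrt\beta\,\Psi(\alpha)\Big). \tag{8}
$$

*In particular, for $\alpha=\alpha_\beta$, with confidence $1-\delta$,*

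$$
|\langle l,f-f_{\mathbf z}^\alpha\rangle|\le C(1+R)\|v\|\,\varepsilon(\beta).
$$

*Proof.* Take $q=\log(8/\delta)\ge2$. By monotonicity and the covering assumption,

$$
\|Q_kl\|\|Q_kf\|\le\varphi(2t_k)\psi(2t_k)\|Q_kv\|\|Q_ku\|\le2^{(k+1)p}\varphi(\alpha)\psi(\alpha)\|Q_kv\|\|Q_ku\| .
$$

By (4), $\sum_k\|Q_kv\|\|Q_ku\|\le3R\|v\|$. By (3), $\|(L+\alpha)^{-1/2}l\|\le\Psi(\alpha)\|v\|$. Since $\|f\|\le R$, Proposition 5 yields

$$
\|B_\alpha\|_q\le CR\|v\|\big(\varphi(\alpha)\psi(\alpha)+\sqrt\beta\,\Psi(\alpha)\big),\qquad \|\sigma_\alpha\|_q\le C\|v\|\Psi(\alpha). \tag{9}
$$

With (6) and (7), this bounds the $L^q$ norm of the error by the right side of (8). By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=\delta/8$. □

**Remark 1.** The new order is never worse than (1). Let $a=\alpha_{1/m}$, and let $a_0\ge a$ be the parameter in (1). An operator monotone $\psi$ is covered by 1 ([2], Proposition 1). For $a\le t\le a_0$ we have $\psi(t)/\sqrt{mt}\le\varphi(a)\psi(a_0)$. For $a_0\le t\le1$ we have $\psi(t)/\sqrt{mt}\le m^{-1/2}\psi(a_0)/a_0=\varphi(a_0)\psi(a_0)$. Since $\Psi$ is non-increasing, it follows that

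$$
\varepsilon(\beta)\le\varphi(a_0)\psi(a_0)\sqrt{\log(8/\delta)} .
$$

The exceptional event in Theorem 6 depends on $l$. One cannot take a supremum over $v$, and we claim no new bound for the excess risk.

In the lower bounds, an *estimator* is any measurable function $\hat\theta(\mathbf z)$. It may use knowledge of $\rho_X$, $l$ and $\delta$.

**Theorem 7.** *Let $0<\delta\le1/8$ and $\beta=m^{-1}\log(8/\delta)\le1$.*

(a) *For every $\rho_X$, every $l$ and every estimator, there is $(\rho,f)\in\mathcal P(\varphi,1)$ with marginal $\rho_X$ such that*

$$
\mathbb P\big(|\hat\theta-\langle l,f\rangle|\ge\omega_\beta(l)/5\big)>\delta .
$$

(b) *Let $p$ cover $\varphi\psi$, and suppose that three of the sections $K_x$ are affinely independent. Then there are $\rho_X$ and $l=\psi(L)v$, $\|v\|\le1$, such that for every estimator some $\rho$ with marginal $\rho_X$ and $(\rho,f_\rho)\in\mathcal P(\varphi,1)$ satisfies*

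$$
\mathbb P\big(|\hat\theta-\langle l,f_\rho\rangle|\ge c\,\varepsilon(\beta)\big)>\delta .
$$

*Here $c>0$ depends only on $K$ and $p$.*

*Proof.* We use Le Cam's two-point method. Suppose that

$$
h=\varphi(L)u,\qquad \|u\|\le1/4,\qquad \|L^{1/2}h\|\le\sqrt\beta/5. \tag{10}
$$

Put $\bar h=h-\langle\mu,h\rangle$, so that $|\bar h|\le1/2$. Let $\rho_\pm$ have labels in $\{-1,1\}$ and regression functions $\pm\bar h$. Then $(\rho_\pm,\pm h)\in\mathcal P(\varphi,1)$.

For $|a|\le1/2$ we have $a\log\frac{1+a}{1-a}\le4a^2$. So the Kullback–Leibler divergence $D$ between the two sample laws satisfies

$$
D\le4m\|L^{1/2}h\|^2\le\tfrac4{25}\log\tfrac8\delta<\log\tfrac1{4\delta}.
$$

Every test between the two laws has an error probability of at least $e^{-D}/4>\delta$ ([20], Theorem 2.2). Hence, under one of them, the estimation error is at least $|\langle l,h\rangle|$ with probability greater than $\delta$.

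For (a), we may assume $\omega_\beta(l)>0$. Take $h=W^2(L)l/(5\omega_\beta(l))$. The inequalities $W\le\varphi$ and $\sqrt t\,W(t)\le\sqrt\beta$ give (10), and $\langle l,h\rangle=\omega_\beta(l)/5$.

For (b), choose $t\in[\alpha_\beta,1]$ with $\psi(t)/\sqrt t=\Psi(\alpha_\beta)$. Let $k_0,k_1,k_2$ be the three sections, and give the corresponding points the masses $\pi_0=1-t/2$ and $\pi_1=\pi_2=t/4$. Then

$$
L=\sum_{i<j}\pi_i\pi_j(k_i-k_j)\otimes(k_i-k_j)\le\frac t4\sum_{i=1}^2(k_i-k_0)\otimes(k_i-k_0).
$$

The range of $L$ is a plane. On it, $c_0t\le L\le2t$ for some $c_0=c_0(K)\in(0,1]$. Choose a unit vector $e$ in this plane orthogonal to $\mu$, and put

$$
l=\psi(c_0t)\,e,\qquad h=\frac{\varphi(c_0t)}{8\varphi(t)}\sqrt{\frac\beta t}\;e .
$$

Then $l=\psi(L)v$ with $\|v\|\le1$. Since $\beta\le t\varphi^2(t)$, we have $h=\varphi(L)u$ with $\|u\|\le1/8$. Also $\|L^{1/2}h\|^2\le\beta/32$, so (10) holds. Finally $\bar h=h$, and the covering assumption gives $\langle l,h\rangle\ge c_0^p\,\varepsilon(\beta)/8$. □

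**Remark 2.** The rate $\varepsilon(\beta)$ is also sharp over $\mathcal P(\varphi,1)$ for each fixed marginal whose eigenvalues satisfy $\lambda_{j+1}\ge c_1\lambda_j>0$ for all $j$. With $t$ as in the proof and $c_2=\min\{c_1,\lambda_1\}$, there is an eigenpair $(\lambda,e)$ with $c_2t\le\lambda\le t$. For $l=\psi(\lambda)e$ we get $\omega_\beta(l)\ge c_2^p\,\varepsilon(\beta)$, and part (a) applies.

### 3.3. LFS for an individual functional

We now drop the source condition on $l$ and compare LFS with Theorem 7(a). Taking $\delta=1/8$ there shows that, for every marginal and $m\ge5$, the minimax mean absolute error over $\mathcal P(\varphi,1)$ is at least $\omega_{2/m}(l)/40$.

**Theorem 8.** *Let $(\rho,f)\in\mathcal P(\varphi,R)$, where $\varphi$ is covered by $p$. Let $\beta=2/m\le1$, and use spectral cut-off with $\alpha=\alpha_\beta$. Put $\Phi(\alpha)=\sup_{t\ge\alpha}\varphi(t)/\sqrt t$. Then for every $l\in\mathcal H_K$,*

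$$
\mathbb E|\langle l,f-f_{\mathbf z}^\alpha\rangle|\le C(1+R)\big(\omega_\beta(l)+\Lambda\big),\qquad \Lambda=\sqrt{\beta/\alpha}\;\Phi(\alpha)\,\|L^{1/2}F[0,\alpha/2]\,l\| .
$$

*If $\varphi$ is covered by $1/2$, then $\Lambda\le\omega_\beta(l)$. If $\varphi(t)\le A\sqrt t$ for some $A$, then $\Lambda=o(\omega_\beta(l))$ as $m\to\infty$, for every fixed $\rho_X$ and $l$.*

*Proof.* Split $l=l'+l''$ with $l'=F[0,\alpha/2]l$, and form the blocks with $b=\alpha$.

For $l''$, apply Proposition 5 with qualification $p+1$. We have

$$
\|Q_kl''\|\le2\sqrt{t_k}\,\|(L+\alpha)^{-1/2}l''\|,\qquad \|Q_kf\|\le2^{(k+1)p}R\varphi(\alpha),\qquad \sqrt\alpha\,\varphi(\alpha)=\sqrt\beta .
$$

Together with (6) and (7), this gives

$$
\mathbb E|\langle l'',f-f_{\mathbf z}^\alpha\rangle|\le C(1+R)\sqrt\beta\,\|(L+\alpha)^{-1/2}l''\|\le C(1+R)\,\omega_\beta(l).
$$

The last step uses $\sqrt{\beta/(\lambda+\alpha)}\le\min\{\varphi(\alpha),\sqrt{\beta/\lambda}\}\le2^pW(\lambda)$ for $\lambda>\alpha/2$.

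For $l'$, we have $|\langle l',f\rangle|\le R\|\varphi(L)l'\|\le R\,\omega_\beta(l)$. It remains to bound

$$
\langle l',f_{\mathbf z}^\alpha\rangle=\sum_{k\ge1}\langle P_kl',P_kf\rangle+N_\alpha',
$$

where $N'_\alpha$ is the noise term (6) for $l'$. Proposition 3(b), with $q=2$ and $t=t_k/4\ge\alpha/2$, yields

$$
\|P_kl'\|_2\le\|F_{\mathbf x}[t_k/2,\infty)l'\|_2\le C\sqrt\beta\,t_k^{-1}\|L^{1/2}l'\|,\qquad k\ge1. \tag{11}
$$

Proposition 4, and (3) applied to $\varphi$, give

$$
\|P_kf\|_2\le\sqrt{2t_k}\,\|(L_{\mathbf x}+\alpha)^{-1/2}f\|_2\le CR\sqrt{t_k}\,\Phi(\alpha).
$$

By the Cauchy–Schwarz inequality, the sum over $k$ has mean absolute value at most $CR\Lambda$. By (7), and (11) with $k=1$,

$$
\mathbb E|N'_\alpha|\le C\sqrt{\beta/\alpha}\,\|F_{\mathbf x}[\alpha,\infty)l'\|_2\le C\beta\alpha^{-3/2}\|L^{1/2}l'\|\le C\Lambda,
$$

because $\sqrt\beta/\alpha=\varphi(\alpha)/\sqrt\alpha\le\Phi(\alpha)$. This proves the error bound.

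If $\varphi$ is covered by $1/2$, then $\Phi(\alpha)\sqrt\lambda\le\varphi(\lambda)$ for $\lambda\le\alpha$. Since $\beta\le\alpha$, we get $\Lambda\le\omega_\beta(l)$.

If $\varphi(t)\le A\sqrt t$, then $\Lambda\le A\sqrt\beta\,\|F(0,\alpha/2]l\|$ and $\omega_\beta(l)\ge\sqrt\beta\,\|F[\alpha,1]l\|$. As $m\to\infty$ we have $\alpha\to0$, so the first norm tends to zero. The second has a positive limit unless $Ll=0$, and in that case $\Lambda=0$. □

**Remark 3.** The two cases include $\varphi(t)=t^r$ for every $r\ge0$. So for each Hölder condition a single ranker, built without knowledge of $l$ or $\rho_X$, attains the minimax order for every functional and every marginal. For $\varphi$ outside both cases we do not claim that $\Lambda$ is dominated by $\omega_\beta(l)$.

### 3.4. LFS with an a posteriori rule

The parameter $\alpha_\beta$ depends on $\varphi$. To remove this dependence, take parameters $a_0\ge\dots\ge a_J$ and thresholds $T_n\ge0$. Put

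$$
\theta_n=\langle l,f_{\mathbf z}^{a_n}\rangle,\qquad U_n=[\theta_n-T_n,\theta_n+T_n].
$$

Start from $\hat\theta_0=\theta_0$, let $\hat\theta_n$ be the point of $U_n$ nearest to $\hat\theta_{n-1}$, and return $\hat\theta=\hat\theta_J$.

**Proposition 9.** *If $|N_{a_n}|\le T_n$ for all $n$, and $a_j\le\alpha$, then $|\hat\theta-\langle l,f\rangle|\le2T_j+B_\alpha$.*

*Proof.* The point $\theta_n-N_{a_n}$ lies in $U_n$. For $n\ge j$ it is within $B_\alpha$ of $\langle l,f\rangle$, by (6) and Proposition 5. Since $\hat\theta_j\in U_j$, the bound holds for $\hat\theta_j$. For $n>j$, the point $\hat\theta_n$ lies between $\hat\theta_{n-1}$ and $\theta_n-N_{a_n}$, so the bound persists. □

We consider two choices.

**Rule A** (uses $\psi$). Let $\beta=m^{-1}\log(8/\delta)\le1$, and let $J\ge0$ be the least integer with $2^J\ge\Psi(\beta)$. Put

$$
a_n=\min\{\alpha\in[\beta,1]:\Psi(\alpha)\le2^n\},\qquad V^2=\sum_{n=0}^J4^{-n}\sigma_{a_n}^2,\qquad T_n=2^nV\sqrt{2\beta}.
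$$

**Rule B** (uses neither index function). Let $\beta'=m^{-1}\log\big(8(1+\log_2m)/\delta\big)\le1$. Take all $a_n=2^{-n}\ge\beta'$, $n\ge0$, and put $T_n=\sigma_{a_n}\sqrt{2\beta'}$.

Neither rule uses $\varphi$, $R$, $\|v\|$ or $\rho_X$.

**Theorem 10.** *Let $(\rho,f)\in\mathcal P(\varphi,R)$ and $l=\psi(L)v$, and let the qualification cover $\varphi\psi$. With confidence $1-\delta$,*

$$
|\hat\theta-\langle l,f\rangle|\le C(1+R)\|v\|\cdot\begin{cases}\varepsilon(\beta)&\text{for Rule A},\\ \varepsilon(\beta')&\text{for Rule B}.\end{cases}
$$

*Proof.* Consider Rule A, with $q=m\beta$. If $V=0$, all $N_{a_n}$ vanish. Otherwise the numbers $\pi_n=4^{-n}\sigma_{a_n}^2/V^2$ depend only on $\mathbf x$ and sum to 1. By (7) and the inequality $e^{1-1/\pi}\le\pi$,

$$
\mathbb P(\exists n:|N_{a_n}|>T_n\mid\mathbf x)\le2\sum_{n:\,\pi_n>0}e^{-q/\pi_n}\le2e^{-q}\sum_n\pi_n=\delta/4 .
$$

Next we bound $V$ independently of $J$. Put $w(s)=1/(\sqrt s\,\Psi(s))$. We claim that

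$$
\sum_n\frac{4^{-n}s}{(s+a_n)^2}\le\frac83\,w^2(s),\qquad s>0. \tag{12}
$$

The $n$-th term divided by $w^2(s)$ equals $4^{-n}\Psi^2(s)\,s^2/(s+a_n)^2$. If $2^n\ge\Psi(s)$, this is at most $4^{-n}\Psi^2(s)$. If $2^n<\Psi(s)$, then $s<a_n$, and hence $s\Psi^2(s)\le a_n\Psi^2(a_n)\le4^na_n$. In that case the quotient is at most $4^n/\Psi^2(s)$. Each of the two geometric series sums to at most $4/3$, which proves (12).

Since $a_n\ge\beta$, Definition 1 gives

$$
t\,g_{a_n}^2(t)\le\frac{4\gamma^2(t+\beta)}{(t+\beta+a_n)^2}.
$$

So (12) implies $V\le4\gamma\|w(L_{\mathbf x}+\beta)l\|$. The function $w$ is non-increasing and $\sqrt s\,w(s)$ is non-decreasing, so Proposition 4 applies. With (3) it gives

$$
\|V\|_q\le C\|w(L+\beta)l\|\le C\|v\| .
$$

Let $j\ge0$ be the least integer with $2^j\ge\Psi(\alpha_\beta)$. Then $j\le J$, $a_j\le\alpha_\beta$ and $2^j\le2\Psi(\alpha_\beta)$. Hence $\|T_j\|_q\le C\|v\|\varepsilon(\beta)$. By (9), $\|B_{\alpha_\beta}\|_q\le CR\|v\|\varepsilon(\beta)$. Proposition 9 and Markov's inequality complete the proof for Rule A.

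For Rule B take $q=m\beta'$. There are at most $1+\log_2m$ parameters. By (7), all the inequalities $|N_{a_n}|\le T_n$ hold outside an event of probability $\delta/4$. Choose $j$ with $\alpha_{\beta'}\le a_j<2\alpha_{\beta'}$. By (9), with $\beta'$ in place of $\beta$ and $\alpha=a_j$,

$$
\|2T_j+B_{a_j}\|_q\le C(1+R)\|v\|\,\varepsilon(\beta').
$$

We conclude as before. □

For fixed $\delta$, the number $\beta'$ has order $m^{-1}\log\log m$. This loss cannot be avoided, even among Hölder conditions and with a known marginal.

**Theorem 11.** *Put $n=\lfloor(\log m)^{1/3}\rfloor$ and $\nu=m^{-1}\log n$. There is a kernel such that, for all large $m$, some $\rho_X$ and $l\ne0$ have the following property. For every estimator there are $r\in[1/4,1]$, $s\in[0,1/4]$ and a distribution $\rho$ with marginal $\rho_X$ such that $f_\rho=L^ru$, $\|u\|\le1$, $l=L^sv$, and*

$$
\mathbb P\Big(|\hat\theta-\langle l,f_\rho\rangle|\ge\tfrac14\|v\|\,\nu^{\frac{r+s}{2r+1}}\Big)\ge\frac14 .
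$$

*Proof.* Let $X=\{0\}\cup\{\pm1/j:j\ge1\}$ and $e_j(x)=x\,\mathbf 1_{\{|x|=1/j\}}$. The kernel $K(x,x')=\sum_je_j(x)e_j(x')$ is continuous, and $(e_j)$ is an orthonormal basis of $\mathcal H_K$.

For $j\le n$ put $\lambda_j=\sqrt\nu\,\exp(-jn)$, and give each of the points $\pm1/j$ the mass $j^2\lambda_j/2$. The remaining mass, which is positive for large $m$, goes to $0$. Then $\mu=0$ and $L=\sum_{j\le n}\lambda_j\,e_j\otimes e_j$. Define

$$
l=\sum_{j\le n}l_je_j,\qquad l_j=\exp(-j^2/8).
$$

Since $\sum_{k\in\mathbb Z}\exp(-k^2/4)<4$, we have $\|l\|\le2$.

For $1\le i\le n$ put $s_i=i/(4n)$, define $r_i$ by $\lambda_i^{2r_i+1}=\nu$, and let $f_i=\lambda_i^{r_i}e_i$. Since $n^2=o(\log m)$, all $r_i$ lie in $[1/4,1/2]$ for large $m$. The vector $v_i=\sum_jl_j\lambda_j^{-s_i}e_j$ satisfies $l=L^{s_i}v_i$. Its $j$-th coordinate is $\exp(-(j-i)^2/8)$ times its $i$-th, so $\|v_i\|\le2l_i\lambda_i^{-s_i}$. Consequently

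$$
\langle l,f_i\rangle\ge\tfrac12\|v_i\|\,\nu^{\frac{r_i+s_i}{2r_i+1}},\qquad \langle l,f_i\rangle=\nu^{1/4}\exp(in/2-i^2/8)\ge\nu^{1/4}. \tag{13}
$$

Put $f_0=0$, and let $\mathbb P_i$ be the law of the sample with labels in $\{-1,1\}$ and regression function $f_i$. Its density with respect to $\mathbb P_0$ is $Z_i=\prod_k(1+y_kf_i(x_k))$. For $i,j\ge1$ we have $\mathbb E_0Z_iZ_j=1$ if $i\ne j$, and $\mathbb E_0Z_i^2=(1+\nu)^m\le n$. So the mixture $n^{-1}\sum_{i\ge1}\mathbb P_i$ has $\chi^2$ divergence at most 1 from $\mathbb P_0$, and hence total variation distance at most $1/2$.

Let $\mathcal A=\{|\hat\theta|<\nu^{1/4}/2\}$. If $\mathbb P_0(\mathcal A)\le3/4$, the assertion holds for $f_0$ with $r=1$, $s=0$ and $v=l$, because $\nu^{1/4}/2\ge\|l\|\nu^{1/3}/4$. Otherwise $\mathbb P_i(\mathcal A)\ge1/4$ for some $i\ge1$. By (13), the error on $\mathcal A$ is then at least $\langle l,f_i\rangle/2$, and the assertion holds with $r_i$, $s_i$ and $v_i$. □

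## 4. Examples

### 4.1. Hölder and logarithmic smoothness

Table 1 evaluates (1) and (2) for fixed $\delta$ and sufficient qualification. In every row the gain is a power of $m$.

| $\varphi(t)$ | $\psi(t)$ | Order in (1) | Minimax order |
|---|---|---|---|
| $t^r,\ r>0$ | $t^s,\ 0<s\le\frac12$ | $m^{-\frac{r+s}{2r+2}}$ | $m^{-\frac{r+s}{2r+1}}$ |
| $t^r,\ r>0$ | $t^s,\ \frac12\le s<1$ | $m^{-\frac{r+s}{2r+2}}$ | $m^{-1/2}$ |
| $\log^{-r}(e/t),\ 0<r\le1$ | $t^s,\ 0<s\le\frac12$ | $m^{-s/2}\log^{-r(1-s)}m$ | $m^{-s}\log^{-r(1-2s)}m$ |

Table 1: The bound of [2] and the rate given by Theorems 6 and 7.

### 4.2. Comparing two groups of inputs

Let $\nu_1,\nu_2$ be given probability measures on $X$, and put $l=\int K_x\,d(\nu_1-\nu_2)$. Then $\langle l,f\rangle$ is the difference between the mean scores of the two groups. Suppose that $\nu_1-\nu_2$ has a density $h\in L_2(X,\rho_X)$. Since $h$ has mean zero,

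$$
|\langle l,g\rangle|\le\|h\|_{L_2}\|L^{1/2}g\|\qquad\text{for all }g\in\mathcal H_K .
$$

Hence $l=L^{1/2}v$ with $\|v\|\le\|h\|_{L_2}$. Apply Theorem 6 with $\varphi\equiv1$ and $\psi(t)=\sqrt t$. It shows that Lavrentiev regularization with $\alpha=m^{-1}\log(8/\delta)$ has, with confidence $1-\delta$, error at most

$$
C(1+\|f\|)\,\|h\|_{L_2}\sqrt{m^{-1}\log(8/\delta)} .
$$

No smoothness beyond $f\in\mathcal H_K$ is needed. For comparison, (1) gives $m^{-(2r+1)/(4r+4)}$ under a Hölder condition of order $r$.

### 4.3. Linear combination of rankers

Consider rankers chosen independently of $\mathbf z$, for instance trained on a separate sample. Suppose that their span has an orthonormal basis $l_i=\psi(L)v_i$, $i\le n$, and let $\Pi$ be the orthogonal projection onto it. The combination constructed in [2], Section 3.2, is $\Pi f_{\mathbf z}^\alpha$, and

$$
\|f-\Pi f_{\mathbf z}^\alpha\|^2=\|f-\Pi f\|^2+\sum_i\langle l_i,f-f_{\mathbf z}^\alpha\rangle^2 .
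$$

Under the assumptions of Theorem 6, take $\alpha=\alpha_\beta$. The moment bound from its proof, Minkowski's inequality in $L^{q/2}$ and Markov's inequality give, with confidence $1-\delta$,

$$
\|f-\Pi f_{\mathbf z}^\alpha\|^2\le\min_{c\in\mathbb R^n}\Big\|f-\sum_ic_il_i\Big\|^2+C(1+R)^2\,\varepsilon^2(\beta)\sum_i\|v_i\|^2 .
$$
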